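\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\good}{\mathbf{good}}
\newcommand{\bad}{\mathbf{bad}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Short Proofs of the Lyapunov Error Bounds\\
for Time Bounded Reachability of CTMCs and CTMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time bounded reachability in a continuous-time Markov chain (CTMC) is governed
by a linear system with some matrix $A$. Salamati, Soudjani and Majumdar
approximate it by a smaller system, with matrix $\bar A$ satisfying
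$AP=P\bar A$ and with the same output offset. Their main theorem turns any
solution of three matrix inequalities into an exponentially decaying error
bound. We prove this theorem, with the same constants and for every such $P$,
by differentiating one scalar function. When the chain is irreducible on its
non-target states and can leave them, we derive their explicit bound from a
Perron vector and one application of the Cauchy--Schwarz inequality, without
passing through the matrix inequalities. We also treat their bound for
continuous-time Markov decision processes (CTMDPs), which assumes a Lyapunov
matrix for each mode, a minimum dwell time and weighted least squares resets.
We show that the error need not be followed across the switches. The triangle
inequality replaces their two coupled recurrences by a single one, and the
resulting bound is never larger.
\end{abstract}

\section{Introduction}
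\label{sec:intro}

Model checking a continuous-time Markov chain (CTMC) against a timed
specification rests on computing the probability of reaching a target before a
deadline \cite{BHHK03}. These probabilities solve a differential equation with
one variable per state. Lumping removes variables at no cost in accuracy, but
only when the rates satisfy exact equalities.

Salamati, Soudjani and Majumdar \cite{SSM18,SSM20} allow a more general
reduction. They relate the matrix $A$ of the chain to a smaller matrix $\bar A$
by $AP=P\bar A$, and permit a mismatch $\Gamma$ between the inputs of the two
systems. Their main result \cite[Theorem~2]{SSM20} bounds the error at time $t$
by $\xi\|\Gamma\|_2e^{-\kappa t}$, where $\xi$ and $\kappa$ come from any
solution of three matrix inequalities. Further results solve these inequalities
for irreducible chains and extend the bound to continuous-time Markov decision
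processes (CTMDPs). This paper gives short proofs of these statements.
Throughout, statement numbers in \cite{SSM20} refer to its arXiv version.

\paragraph{CTMCs.}
The proof in \cite{SSM20} differentiates a quadratic form on the product of the
two state spaces, expands it into eight terms, collects them in a block matrix,
and factorises that matrix. None of this is needed. The lifted trajectory
$P\bar X$ solves the equation of the \emph{original} chain, so the error does
too, and $\Gamma$ is the initial velocity of the error. One differentiation
then proves the theorem (Theorem~\ref{thm:main}).

For an irreducible chain with an exit to the target states, \cite{SSM20}
reaches an explicit bound in three stages: an induction showing that $A$ is
stable, a spectral argument verifying the matrix inequalities, and the main
theorem. We obtain stability from one scalar identity
(Proposition~\ref{prop:stable}), and the bound directly from the fact that
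$e^{At}$ is substochastic (Theorem~\ref{thm:explicit}). The matrix inequalities
come out as a by-product.

\paragraph{CTMDPs.}
For a policy with a minimum dwell time, \cite[Theorem~5]{SSM20} follows both the
error and the reduced state through each switch, which leads to two coupled
recurrences. We observe that, under the prescribed weighted least squares reset,
the original state and the lifted reduced state obey the \emph{same} scalar
inequality. Adding their norms already gives a bound at least as good
(Theorem~\ref{thm:mdp}).

\medskip
The tools we use are classical. Quadratic functions of $X-P\bar X$, with matrix
inequalities of the present kind, are the simulation functions of Girard and
Pappas \cite{GP09}; see also Rungger and Zamani \cite{RZ15}. That the error of
an exactly intertwined reduction evolves under the original chain is used by
Michel and Siegle \cite[proof of Proposition~9]{MS24} for $\ell^1$ bounds.
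Error equations with a defect term appear in \cite[Appendix~A]{SSM20} and in Hu,
Taylor and Zhang \cite[Lemma~14]{HTZ26}. Our proof of Theorem~\ref{thm:main}
joins this observation to the textbook Lyapunov estimate \cite{Khalil96}. It is
much shorter than the proof in \cite{SSM20}, but it is not a new technique: a
reader who strips the inputs from \cite{GP09} will reach essentially the same
calculation.

Theorems~\ref{thm:explicit} and~\ref{thm:mdp} take routes different from those
of \cite{SSM20}. The inequality in Theorem~\ref{thm:explicit} is the usual proof
that a Markov operator contracts $L^2$, a form of Schur's test \cite{Schur11}.
Diagonal Lyapunov matrices built from positive vectors are well known
\cite[Proposition~1]{Rantzer12}, as is the dwell time estimate for a single
trajectory \cite{Liberzon03}. We have not seen it noted before that this
estimate and the triangle inequality imply \cite[Theorem~5]{SSM20}.

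\section{Continuous-Time Markov Chains}
\label{sec:prelim}

Consider a CTMC on $S\uplus\{\bad,\good\}$, where $|S|=m$ and the two target
states $\bad$ and $\good$ are absorbing. Its generator has the form
\[
Q=\begin{bmatrix}A&\chi&\beta\\0&0&0\\0&0&0\end{bmatrix},
\qquad A\in\reals^{m\times m},\quad \chi,\beta\in\reals^m_{\ge0}.
\]
The off-diagonal entries of $A$ are non-negative, and $A\one=-(\chi+\beta)$,
where $\one$ is the all-ones vector. For $t\ge0$, the matrix $e^{At}$ is the
upper left block of the stochastic matrix $e^{Qt}$. It is therefore
\emph{substochastic}: its entries are non-negative and its rows sum to at most
one.

Let $Z_i(t)$ be the probability of reaching $\good$ from $i\in S$ within time
$t$. The backward equation reads
\[
\dot Z=AZ+\beta,\qquad Z(0)=0 .
\]
The quantity of interest is $p(t)=CZ(t)$, where $C$ is a \emph{selection
matrix}: its rows are distinct rows of the identity $I$.

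We write $\preceq$ for the semidefinite order on symmetric matrices. For
$M\succ0$ we put $\|x\|_M=(x^TMx)^{1/2}$. A matrix is \emph{stable} if all its
eigenvalues have negative real part.

\section{Time-Bounded Reachability on CTMCs}
\label{sec:ctmc}

\subsection{The Linear System and Its Stability}

If $A$ is invertible, the shifted vector $X=Z+A^{-1}\beta$ satisfies
\begin{equation}
\label{eq:full}
\dot X=AX,\qquad AX(0)=\beta,\qquad p(t)=CX(t)-CA^{-1}\beta .
\end{equation}
The following condition, Assumption~1 of \cite{SSM20}, guarantees
invertibility. It is not needed for Theorem~\ref{thm:main}.

\begin{assumption}
\label{ass:irr}
The directed graph on $S$ with edges $\{(i,j):A_{ij}>0\}$ is strongly connected,
and $\chi+\beta\ne0$.
\end{assumption}

Let $\bar\rho$ be the largest real part of an eigenvalue of $A$. We use the
Perron--Frobenius theorem in the following form: \emph{if a real square matrix
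has non-negative off-diagonal entries and a strongly connected graph, then the
largest real part of its eigenvalues is itself a simple eigenvalue, with
strictly positive left and right eigenvectors.} This is
\cite[Theorem~8.4.4]{HJ85} after adding a large multiple of $I$. Under
Assumption~\ref{ass:irr}, we may thus fix a row vector $\nu$ with
\[
\nu A=\bar\rho\,\nu,\qquad \nu_i\ge1\quad\text{for all }i .
\]

\begin{proposition}
\label{prop:stable}
Under Assumption~\ref{ass:irr}, $\bar\rho<0$. Hence $A$ is stable and
invertible.
\end{proposition}
\begin{proof}
We have $\bar\rho\,\nu\one=\nu A\one=-\nu(\chi+\beta)<0$ and $\nu\one>0$.
\end{proof}

\subsection{Reductions and Their Error}

A \emph{reduction} of \eqref{eq:full} consists of matrices
$P\in\reals^{m\times r}$ and $\bar A\in\reals^{r\times r}$ with $AP=P\bar A$,
together with a system
\begin{equation}
\label{eq:red}
\dot{\bar X}=\bar A\bar X,\qquad \bar A\bar X(0)=\bar\beta,\qquad
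\bar p(t)=CP\bar X(t)-CA^{-1}\beta .
\end{equation}
Its \emph{mismatch} is $\Gamma=\beta-P\bar\beta$. As in \cite{SSM20}, the
outputs $p$ and $\bar p$ share the offset $-CA^{-1}\beta$; there they are
written $\mathrm{Prob}^{\mathcal M}(C_S,t)$ and
$\mathrm{Prob}^{\bar{\mathcal M}}(\bar C_S,t)$. The reductions in the main
theorem of \cite{SSM20} are those for which, in addition, $P$ is row stochastic
and $\bar A$ is invertible and comes from a CTMC. We need none of these
conditions.

\begin{theorem}[{\cite[Theorem~2]{SSM20}}]
\label{thm:main}
Let $A$ be invertible, and suppose that $M$ and $\kappa>0$ satisfy
\begin{equation}
\label{eq:lmi}
M\succ0,\qquad C^TC\preceq M,\qquad MA+A^TM+2\kappa M\preceq0 .
\end{equation}
Put $\xi^2=\lambda_{\max}\bigl((A^{-1})^TMA^{-1}\bigr)$. Then every reduction
satisfies
\begin{equation}
\label{eq:bound}
\|p(t)-\bar p(t)\|_2\le\xi\,\|\Gamma\|_2\,e^{-\kappa t}
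\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $E=X-P\bar X$. Since $P\bar A=AP$, subtracting \eqref{eq:red} from
\eqref{eq:full} gives
\begin{equation}
\label{eq:err}
\dot E=AE,\qquad AE(0)=\Gamma,\qquad p-\bar p=CE .
\end{equation}
For any solution of $\dot U=AU$, the function $e^{\kappa t}\|U(t)\|_M$ is
non-increasing, because
\begin{equation}
\label{eq:decay}
\frac{d}{dt}\bigl(e^{2\kappa t}\,U^TMU\bigr)
=e^{2\kappa t}\,U^T(MA+A^TM+2\kappa M)\,U\le0 .
\end{equation}
Taking $U=E$, we get
\[
\|CE(t)\|_2\le\|E(t)\|_M\le e^{-\kappa t}\|A^{-1}\Gamma\|_M
\le e^{-\kappa t}\,\xi\,\|\Gamma\|_2 .\qedhere
\]
\end{proof}

The same lines apply to complex $P$ and $\bar A$, with conjugate transposes in
place of transposes. They therefore also cover the reductions that \cite{SSM20}
takes from a Schur decomposition, whose $P$ is usually not stochastic.

\begin{example}
Take $m=r=1$, $A=\bar A=-2$, $P=C=M=1$, $\kappa=2$, $\beta=2$ and
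$\bar\beta=1$. Then $\xi=\frac12$, $\Gamma=1$ and
$p(t)-\bar p(t)=-\frac12e^{-2t}$, so \eqref{eq:bound} holds with equality.
Here $\bar A$ and $\bar\beta$ describe a chain that moves to each of $\good$ and
$\bad$ at rate $1$. Its own reachability probability tends to $\frac12$, whereas
$p(t)$ tends to $1$. The common offset in \eqref{eq:red} is thus an essential
part of the statement.
\end{example}

The next theorem is the combined content of Theorems~2 and~3 of \cite{SSM20} for
irreducible chains. Its proof uses the identities \eqref{eq:err}, but not
\eqref{eq:decay}, and it reaches the error bound before the matrix inequalities.

\begin{theorem}
\label{thm:explicit}
Let Assumption~\ref{ass:irr} hold, and take $M=\diag(\nu)$ and
$0<\kappa\le-\bar\rho/2$. Then every reduction satisfies \eqref{eq:bound}.
Moreover, $M$ and $\kappa$ solve \eqref{eq:lmi}.
\end{theorem}
\begin{proof}
The matrix $G=e^{At}$ is substochastic, and $\nu G=e^{\bar\rho t}\nu$. By the
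Cauchy--Schwarz inequality, every $x\in\reals^m$ satisfies
\begin{equation}
\label{eq:cs}
\|Gx\|_M^2=\sum_i\nu_i\Bigl(\sum_jG_{ij}x_j\Bigr)^2
\le\sum_{i,j}\nu_iG_{ij}x_j^2=e^{\bar\rho t}\|x\|_M^2 .
\end{equation}
By \eqref{eq:err}, $p(t)-\bar p(t)=CGA^{-1}\Gamma$. Since
$C^TC\preceq I\preceq M$, taking $x=A^{-1}\Gamma$ gives \eqref{eq:bound}.

The two sides of \eqref{eq:cs} agree at $t=0$. Comparing their right derivatives
there gives $MA+A^TM\preceq\bar\rho M\preceq-2\kappa M$, which completes
\eqref{eq:lmi}.
\end{proof}

\begin{remark}
With the weights of \cite[Proposition~1]{Rantzer12}, the same argument doubles
the rate. Under Assumption~\ref{ass:irr}, let $h$ be a positive vector with
$Ah=\bar\rho h$, scaled so that $M=\diag(\nu_i/h_i)\succeq I$. Cauchy--Schwarz
gives
\[
(Gx)_i^2\le(Gh)_i\sum_jG_{ij}x_j^2/h_j
=e^{\bar\rho t}h_i\sum_jG_{ij}x_j^2/h_j .
\]
Multiplying by $\nu_i/h_i$ and summing over $i$ yields
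$\|Gx\|_M^2\le e^{2\bar\rho t}\|x\|_M^2$. As above, \eqref{eq:bound} and
\eqref{eq:lmi} follow with $\kappa=-\bar\rho$ and with $\xi$ computed from this
$M$. No solution of \eqref{eq:lmi} has a larger $\kappa$, since
$h^T(MA+A^TM+2\kappa M)h=2(\bar\rho+\kappa)h^TMh$ for every $M$.
\end{remark}

\section{Time-Bounded Reachability on CTMDPs}
\label{sec:ctmdp}

A CTMDP has a finite set $\mathbf D$ of decision vectors, each of which selects
one action in every state. A vector $d\in\mathbf D$ determines a CTMC with data
$(A_d,\beta_d)$. We work under the hypotheses of \cite[Theorem~5]{SSM20}.

\begin{assumption}
\label{ass:mdp}
For each $d\in\mathbf D$, the matrix $A_d$ is stable, $M_d$ and $\kappa_d>0$
solve \eqref{eq:lmi} for $A_d$, and $A_dP_d=P_d\bar A_d$. The constant $\mu$
satisfies $M_d\preceq\mu M_{d'}$ for all $d,d'\in\mathbf D$.
\end{assumption}

Taking $d=d'$ shows that $\mu\ge1$. Fix a horizon $T$ and a policy with
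switching times $0=t_0<t_1<\dots<t_n\le T$ and \emph{dwell time} $\tau>0$,
meaning that $t_i-t_{i-1}\ge\tau$ for $1\le i\le n$. As in the backward
equation, $t$ is the time left until the deadline. We let $d_i$ be the decision
vector in force from $t_i$ until the next switch, or until $T$ if $i=n$. We
abbreviate $A_{d_i}$ to $A_i$, and likewise for $\beta_i$, $P_i$ and $\bar A_i$,
and we write $\|\cdot\|_i$ for $\|\cdot\|_{M_{d_i}}$.

While $d_i$ is in force, the vector of reachability probabilities satisfies
$\dot Z=A_iZ+\beta_i$. Put $X=Z+A_i^{-1}\beta_i$ on that interval. Then
$X(0)=A_0^{-1}\beta_0$ and, since $Z$ is continuous,
\[
\dot X=A_iX,\qquad X(t_i)=X(t_i^-)+J_i,\qquad
J_i=A_i^{-1}\beta_i-A_{i-1}^{-1}\beta_{i-1} .
\]
The reduced state starts from any $\bar X(0)$ and follows
$\dot{\bar X}=\bar A_i\bar X$. At each switch it is reset by weighted least
squares:
\begin{equation}
\label{eq:reset}
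\bar X(t_i)\in\arg\min_z\,
\bigl\|P_{i-1}\bar X(t_i^-)+J_i-P_iz\bigr\|_i .
\end{equation}
This is the reset in the statement of \cite[Theorem~5]{SSM20}. The proof there
uses the unweighted formula instead; the two agree when $M_d=I$, as in
Algorithm~2 of that paper. Define
\begin{gather*}
\kappa=\min_d\kappa_d,\qquad g=e^{-\kappa\tau},\qquad
\Delta=\max_{d,d'}\bigl\|A_{d'}^{-1}\beta_{d'}-A_d^{-1}\beta_d\bigr\|_{M_{d'}},\\
\varepsilon_0=\|X(0)-P_0\bar X(0)\|_0,\qquad
\bar\varepsilon_0=\|P_0\bar X(0)\|_0 .
\end{gather*}
The bound of \cite{SSM20} is $\varepsilon_ne^{-\kappa(T-t_n)}$, where
\begin{equation}
\label{eq:theirs}
\bar\varepsilon_i=\mu g\,\bar\varepsilon_{i-1}+\Delta,\qquad
\varepsilon_i=\mu g\,\varepsilon_{i-1}+2\mu g\,\bar\varepsilon_{i-1}+2\Delta .
\end{equation}

\begin{theorem}
\label{thm:mdp}
Let Assumption~\ref{ass:mdp} hold, let the policy have dwell time $\tau$, and
let the resets be given by \eqref{eq:reset}. Put $q=\sqrt\mu\,g$,
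$b_0=\varepsilon_0$ and
\[
b_i=q^i(\varepsilon_0+2\bar\varepsilon_0)+2\Delta\,(1+q+\dots+q^{i-1})
\qquad(i\ge1).
\]
Then
\[
\|X(T)-P_n\bar X(T)\|_n\le b_n\,e^{-\kappa(T-t_n)}
\le\varepsilon_n\,e^{-\kappa(T-t_n)} .
\]
\end{theorem}
\begin{proof}
Put $Y=P_i\bar X$ while $d_i$ is in force. There $X$, $Y$ and $X-Y$ all solve
$\dot U=A_iU$, so by \eqref{eq:decay} their norms decay at rate at least
$\kappa$. For the first inequality it therefore suffices to show that
$\|X(t_n)-Y(t_n)\|_n\le b_n$. For $n=0$ this is the definition of $b_0$.

At a switch, $X(t_i)$ equals $X(t_i^-)+J_i$, and $Y(t_i)$ is the
$M_{d_i}$-orthogonal projection of $Y(t_i^-)+J_i$ onto the range of $P_i$.
Hence both $U=X$ and $U=Y$ satisfy
\[
\|U(t_i)\|_i\le\|U(t_i^-)+J_i\|_i
\le\sqrt\mu\,\|U(t_i^-)\|_{i-1}+\Delta
\le q\,\|U(t_{i-1})\|_{i-1}+\Delta .
\]
Iterate this for $X$ and for $Y$, and add. Since
$\|X(0)\|_0+\|Y(0)\|_0\le\varepsilon_0+2\bar\varepsilon_0$, we obtain for
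$n\ge1$
\[
\|X(t_n)-Y(t_n)\|_n\le\|X(t_n)\|_n+\|Y(t_n)\|_n\le b_n .
\]

For the second inequality, note that $q\le\mu g$. Thus $b_1\le\varepsilon_1$,
and by induction
$b_i=qb_{i-1}+2\Delta\le\mu g\,\varepsilon_{i-1}+2\Delta\le\varepsilon_i$ for
$i\ge2$.
\end{proof}

Because $C^TC\preceq M_{d_n}$, the same bounds hold for the Euclidean error in
the selected reachability probabilities.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:mdp}, if $\tau>(\log\mu)/(2\kappa)$,
then $b_i\to2\Delta/(1-q)$ as $i\to\infty$.
\end{corollary}
\begin{proof}
The condition on $\tau$ says that $q<1$.
\end{proof}

\begin{remark}
(1) The recurrences \eqref{eq:theirs} are stable when $\tau>(\log\mu)/\kappa$,
which is twice the threshold above. They then converge to
$\bar\varepsilon=\Delta/(1-\mu g)$ and $\varepsilon=2\Delta/(1-\mu g)^2$. (The
numerator $2-4\mu g$ in Corollary~1 of the arXiv version of \cite{SSM20} should
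read $2$.) When $\Delta=0$ and $n\ge1$, the comparison is between
$b_n=q^n(\varepsilon_0+2\bar\varepsilon_0)$ and
$\varepsilon_n=(\mu g)^n(\varepsilon_0+2n\bar\varepsilon_0)$.

(2) The proof uses only one property of the reset, namely
$\|Y(t_i)\|_i\le\|Y(t_i^-)+J_i\|_i$. Resetting $\bar X$ to zero also has this
property. Once a switch has occurred, both $b_n$ and $\varepsilon_n$ therefore
reflect the stability of the modes and not the accuracy of the reduction.
\end{remark}

\section{Discussions}
\label{sec:discussions}

All three bounds rest on the fact that, when $AP=P\bar A$, the lifted reduced
trajectory is a trajectory of the original system. What remains is to show that
the original system contracts. For a given solution of \eqref{eq:lmi} this is
the derivative \eqref{eq:decay}, and under Assumption~\ref{ass:irr} it is the
inequality \eqref{eq:cs}. No statement of \cite{SSM20} is used in the proofs.
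The only substantial external result is the Perron--Frobenius theorem, which
supplies the vectors $\nu$ and $h$ and plays no part in
Theorems~\ref{thm:main} and~\ref{thm:mdp}.

We have not revisited the computation of reductions, the synthesis of policies,
or the experiments of \cite{SSM20}. The last remark suggests that an a priori
CTMDP bound which improves with the reduced order will have to measure how well
the range of each $P_d$ approximates the jumps and the other ranges.

\begin{thebibliography}{99}

\bibitem{BHHK03}
C.~Baier, B.~Haverkort, H.~Hermanns and J.-P.~Katoen.
Model-checking algorithms for continuous-time Markov chains.
\emph{IEEE Trans. Software Eng.} 29(6):524--541, 2003.

\bibitem{GP09}
A.~Girard and G.~J.~Pappas.
Hierarchical control system design using approximate simulation.
\emph{Automatica} 45(2):566--571, 2009.

\bibitem{HJ85}
R.~A.~Horn and C.~R.~Johnson.
\emph{Matrix Analysis}. Cambridge University Press, 1985.

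\bibitem{HTZ26}
B.~Hu, L.~Taylor and Z.~Zhang.
Harmonic-mean aggregation of continuous-time Markov chains with reachability
error bounds. arXiv:2611.21402, 2026.

\bibitem{Khalil96}
H.~K.~Khalil.
\emph{Nonlinear Systems}, 2nd edition. Prentice Hall, 1996.

\bibitem{Liberzon03}
D.~Liberzon.
\emph{Switching in Systems and Control}. Birkh\"auser, 2003.

\bibitem{MS24}
F.~Michel and M.~Siegle.
Formal error bounds for the state space reduction of Markov chains.
arXiv:2403.07618, 2024.

\bibitem{Rantzer12}
A.~Rantzer.
Distributed control of positive systems. arXiv:1203.0047, 2012.

\bibitem{RZ15}
M.~Rungger and M.~Zamani.
Compositional construction of approximate abstractions of interconnected control
systems. arXiv:1507.05014, 2015.

\bibitem{SSM18}
M.~Salamati, S.~Soudjani and R.~Majumdar.
Approximate time bounded reachability for CTMCs and CTMDPs: a Lyapunov approach.
In \emph{Quantitative Evaluation of Systems (QEST)}, 2018.

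\bibitem{SSM20}
M.~Salamati, S.~Soudjani and R.~Majumdar.
A Lyapunov approach for time bounded reachability of CTMCs and CTMDPs.
\emph{ACM Trans. Model. Perform. Eval. Comput. Syst.} 5(1), Article~2, 2020.
arXiv:1909.06112.

\bibitem{Schur11}
I.~Schur.
Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen
Ver\"anderlichen.
\emph{J. Reine Angew. Math.} 140:1--28, 1911.

\end{thebibliography}
\end{document}
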